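\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}

\title{A Short Proof of the Linearization of Multiple-Attractor Dynamical Systems by Laplacian Eigenmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dynamical System (DS) is easier to learn and to stabilize in coordinates where its trajectories are straight. Fichera and Billard obtained such coordinates from the Laplacian of a graph in which trajectories are paths and attractors are cycles. They showed that eigenvectors with a common eigenvalue send every path to a line and that, for paths of equal length, there is a planar embedding of this kind which preserves temporal order. Their proof combines Chebyshev polynomials of two kinds, a study of stationary points, block circulant matrices, and the inequalities of Cauchy and Weyl. We prove the whole result in about a page, from the addition formula for the cosine and the intermediate value theorem. The proof writes the embedding down explicitly. It also gives exact multiplicities, a sharper eigenvalue bound, and an error bound for the quasi-linear embeddings of higher dimension.
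\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Dynamical Systems} (DS) are a standard way to encode motions that are taught to a robot by demonstration. Given a few sampled trajectories, one looks for a law
\begin{equation*}
  \dot{\mathbf{x}}=\mathbf{f}(\mathbf{x}),\qquad \mathbf{x}\in\R^d,
\end{equation*}
that reproduces them and converges to the right \emph{attractor}. Convergence is easy to certify if a change of coordinates turns the trajectories into rays directed at one point. This note concerns the proof that \emph{Laplacian Eigenmaps} \citep{belkin} supply such coordinates on the samples.

\subsection{Linearizing Dynamical Systems with Graph Laplacians}
\citet{fb} join the samples of each trajectory into a path, and the ends of the paths that share an attractor into a cycle. Their Theorem~8 says that eigenvectors with equal eigenvalues straighten all the paths. This is a conditional statement. Most of the work lies in showing that suitable eigenvectors exist and keep the samples in order.

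For the order, they express the entries of an eigenvector through Chebyshev polynomials of both kinds, differentiate in the node index, and locate the stationary points (their Lemmas~2--3 and Proposition~4). For existence, they follow \citet{gupta}: the Laplacian is reduced as a block circulant matrix, each block is split into a sum, and its extreme eigenvalue is estimated from the spectrum of a path, Cauchy interlacing and Weyl's inequalities (their Propositions~5--6). This is the only earlier proof of the full result that we know. We rely on \citet{fb} for the account of the argument of Gupta et al.

\subsection{Spectra of Graphs with Pendant Paths}
A cycle carrying equal paths is a \emph{rooted product} \citep{godsil}, also called a hierarchical product \citep{barriere}. The spectrum of such a product reduces to that of smaller matrices, one for each eigenvalue of the base graph; see \citet{rojo} and, for the Laplacian, \citet{skardal}. For the adjacency matrix of a rooted product with a path, \citet{yan} write the eigenvectors in product form and separate the eigenvalues by interlacing. After such a reduction one still has to locate the low eigenvalues and find the shape of their eigenvectors.

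Two known ideas let us do both at once. The first is that attaching the same graph at every node transforms the spectrum through a single scalar function \citep{schenker}. The second is that a free end of a path acts as a mirror, which makes the eigenvectors cosines sampled at half-integers, as in the discrete cosine transform \citep{strang}. Closed forms on pendant paths are also used for Fiedler vectors of trees, for instance by \citet{pineda}.

Our contribution is the short proof that results from combining these ideas. We solve the equations on the paths first. What remains is the eigenvalue equation of the cycle, with a scalar function that is increasing by inspection. No matrix inequality or derivative is needed, and no result of the works above is assumed.

\section{Problem Formulation}
\label{sec:problem}
We use the graph of \citet{fb}. It is an unweighted graph $G$ with $Q$ connected components, one for each attractor. A component $\F$ consists of $K$ disjoint paths $\nu^k_1,\dots,\nu^k_{p_k}$, with $p_k\ge2$, whose last nodes are joined in a cycle in the order $k=1,\dots,K$. The numbers $K$ and $p_k$ may depend on the component. The Laplacian
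\begin{equation*}
  (L\bu)(\nu)=\sum_{\nu'\sim\nu}\bigl(\bu(\nu)-\bu(\nu')\bigr)
\end{equation*}
is symmetric and positive semi-definite, with one diagonal block $L(\F)$ for each component.

Write $u^k_n=\bu(\nu^k_n)$. Eigenvectors $\bu^{(1)},\dots,\bu^{(s)}$ define the \emph{embedding}
\begin{equation*}
  \nu^k_n\longmapsto \by^k_n=\bigl(\bu^{(1)}(\nu^k_n),\dots,\bu^{(s)}(\nu^k_n)\bigr)\in\R^s .
\end{equation*}
We must prove three statements: (a) a common eigenvalue puts every path on a line; (b) a small eigenvalue makes the entries monotone along a path; and (c) a component with $K\ge3$ paths of equal length has small double eigenvalues. In \citet{fb} these are Theorem~8, Proposition~4 and Propositions~5--6, respectively. As there, equal lengths are assumed only for~(c).

\section{Cosine Eigenvectors and Linearization of the Paths}
\label{sec:main}
Put $u^k_0:=u^k_1$. With this convention the first node of a path obeys the same equation as the interior ones, and the rows of $L\bu=\lambda\bu$ outside the cycle read
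\begin{equation}
  u^k_{n+1}=(2-\lambda)\,u^k_n-u^k_{n-1},\qquad 1\le n<p_k .
  \label{eq:path}
\end{equation}
For $0\le\theta<\pi$ define
\begin{equation*}
  \lambda(\theta)=2-2\cos\theta,\qquad c_n=c_n(\theta)=\cos\bigl((n-\tfrac12)\theta\bigr).
\end{equation*}
The function $\lambda(\theta)$ is an increasing bijection from $[0,\pi)$ onto $[0,4)$.

\subsection{Finding the Eigenvectors}
We begin with a single path.

\begin{lemma}
\label{lem:cos}
For $\lambda=\lambda(\theta)$, the solutions of Eq.~\ref{eq:path} on the $k$-th path are the sequences $u^k_n=c_nw_k$ with $w_k\in\R$.
\end{lemma}

\begin{proof}
We have $c_0=c_1\ne0$ and $c_{n+1}+c_{n-1}=2c_n\cos\theta$. So the multiples of $(c_n)$ are solutions, and their first entries take every real value. A solution is determined by its first entry.
\end{proof}

The rows on the cycle now determine $\theta$ and $\bw=(w_1,\dots,w_K)$.

\begin{proposition}
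\label{prop:spec}
Let $\F$ have $K\ge3$ paths of $N\ge2$ nodes each, and let $\theta_*=\pi/(2N-1)$. The eigenvalues of $L(\F)$ below $\lambda(\theta_*)$ are exactly the numbers $\lambda(\theta_j)$, for certain angles
\begin{equation*}
  0=\theta_0<\theta_1<\dots<\theta_{\lfloor K/2\rfloor}<\theta_* .
\end{equation*}
The eigenspace of $\lambda(\theta_j)$ is spanned by the vectors with entries
\begin{equation*}
  c_n(\theta_j)\cos\frac{2\pi jk}{K}\qquad\text{and}\qquad c_n(\theta_j)\sin\frac{2\pi jk}{K}.
\end{equation*}
Its dimension is $2$ if $0<j<K/2$, and $1$ otherwise.
\end{proposition}

\begin{proof}
Let $C$ be the Laplacian of the cycle, $(C\bw)_k=2w_k-w_{k-1}-w_{k+1}$ with indices modulo $K$. The Fourier basis diagonalizes it. Its distinct eigenvalues are $\mu_j=2-2\cos(2\pi j/K)$ for $0\le j\le K/2$, in increasing order. The eigenspace of $\mu_j$ is spanned by $\cos(2\pi jk/K)$ and $\sin(2\pi jk/K)$, and has the dimension stated above.

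Take $\lambda=\lambda(\theta)$ with $0\le\theta<\theta_*$, so that $c_N>0$. By Lem.~\ref{lem:cos}, $L(\F)\bu=\lambda\bu$ holds if and only if $u^k_n=c_nw_k$ and the rows on the cycle hold:
\begin{equation*}
  (c_N-c_{N-1})\,\bw+c_N\,C\bw=\lambda\,c_N\,\bw .
\end{equation*}
Since $(2-\lambda)c_N-c_{N-1}=c_{N+1}$, this condition is
\begin{equation}
  C\bw=h(\theta)\,\bw,\qquad
  h(\theta)=1-\frac{c_{N+1}}{c_N}=(1-\cos\theta)+\sin\theta\,\tan\bigl((N-\tfrac12)\theta\bigr).
  \label{eq:cycle}
\end{equation}
We have $\theta_*\le\pi/3$ and $(N-\frac12)\theta_*=\pi/2$. Hence $1-\cos\theta$, $\sin\theta$ and the tangent all start at $0$ and increase on $[0,\theta_*)$, and the tangent tends to infinity. So $h$ increases strictly and continuously from $0$ to $\infty$, and takes each value $\mu_j$ at exactly one angle $\theta_j$. Eq.~\ref{eq:cycle} has non-zero solutions only at these angles, and at $\theta_j$ its solutions form the eigenspace of $\mu_j$.
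\end{proof}

The main result follows.

\begin{theorem}
\label{thm:main}
Let $G$ be a graph as in Sec.~\ref{sec:problem}.
\begin{itemize}
\item[(a)] In the embedding given by any eigenvectors of $L$ with a common eigenvalue, every path lies on a line through the origin.
\item[(b)] If $L\bu=\lambda\bu$ with $0<\lambda\le2-2\cos\bigl(\pi/(p_k-\frac12)\bigr)$, then $u^k_1,\dots,u^k_{p_k}$ is monotone.
\item[(c)] Let a component $\F$ have $K\ge3$ paths of $N\ge2$ nodes each. Then $L(\F)$ has exactly $\lfloor(K-1)/2\rfloor$ eigenvalues of multiplicity $2$ in the interval
\begin{equation}
  0<\lambda<2-2\cos\frac{\pi}{2N-1},
  \label{eq:bound}
\end{equation}
and its smallest positive eigenvalue is one of them. Two eigenvectors of $L$ with this eigenvalue send all other components to the origin and embed $\F$ as
\begin{equation}
  \by^k_n=c_n\Bigl(\cos\frac{2\pi k}{K},\ \sin\frac{2\pi k}{K}\Bigr),\qquad c_1>c_2>\dots>c_N>0 .
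  \label{eq:star}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) All coordinates satisfy Eq.~\ref{eq:path} with the same $\lambda$, so $\by^k_{n+1}$ is a linear combination of $\by^k_n$ and $\by^k_{n-1}$. The path therefore never leaves the span of $\by^k_0=\by^k_1$.

(b) Here $\lambda=\lambda(\theta)$ with $0<\theta\le\pi/(p_k-\frac12)<\pi$. By Lem.~\ref{lem:cos}, $u^k_n=w_k\cos((n-\frac12)\theta)$. The angles lie in $[0,\pi]$, where the cosine decreases.

(c) The claims on eigenvalues are those of Prop.~\ref{prop:spec}. Take its two eigenvectors with $j=1$ and extend them by zero outside $\F$. This gives Eq.~\ref{eq:star}, because the angles $(n-\frac12)\theta_1$ lie in $(0,\pi/2)$.
\end{proof}

Part (a) rests on the same recursion as the proof of \citet{fb}. Applying it to points removes the need to track polynomials coordinate by coordinate, and covers every $\lambda$ at once. The main saving is in (b) and (c), which replace their appendices.

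Eq.~\ref{eq:bound} implies both bounds of their Proposition~6. Their upper bound is $\lambda(2\theta_*)$, which exceeds $\lambda(\theta_*)$. Their lower bound $1-2\cos(\pi/N)$ is at most $0$ in their range $N\ge3$.

\subsection{Reading Off the Embedding Spaces}
If every component satisfies the hypothesis of (c), we obtain $Q$ planar embedding spaces. They are mutually orthogonal, since their eigenvectors have disjoint supports. In each of them the trajectories of one attractor move inwards along $K$ distinct rays. Another basis of the same eigenspace of $L(\F)$ changes the picture by an invertible linear map, which preserves this description.

The embedded points are also samples of a single linear DS. With the increasing times $t_n=\log(c_1/c_n)$, Eq.~\ref{eq:star} becomes $\by^k_n=e^{-t_n}\by^k_1$. This is the flow of $\dot{\by}=-\by$, after a change of clock that is the same for all $K$ trajectories.

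\begin{example}
The first toy graph of \citet{fb} has $K=3$ and $N=5$. Here $\mu_1=3$, and $h(\theta)=3$ reads $\cos(11\theta/2)+2\cos(9\theta/2)=0$. The root in $(0,\pi/9)$ is $\theta_1\approx0.325$, so the double eigenvalue is about $0.105$. The upper bound in Eq.~\ref{eq:bound} is about $0.121$, and that of their Proposition~6 is about $0.468$.
\end{example}

Fichera and Billard also observe numerically that the lowest positive eigenvalues are close together, so that embeddings of dimension up to $K-1$ are \emph{quasi-linear}. Such embeddings are studied further by \citet{gupta}. The explicit eigenvectors turn the observation into an estimate, which is not needed for Thm.~\ref{thm:main}. By Prop.~\ref{prop:spec}, the interval in Eq.~\ref{eq:bound} contains $K-1$ eigenvalues, counted with multiplicity.

\begin{proposition}
\label{prop:quasi}
In the setting of Prop.~\ref{prop:spec}, embed $\F$ by any $s$ eigenvectors of $L(\F)$ whose eigenvalues satisfy Eq.~\ref{eq:bound}. For each path there is a vector $\bv^k\in\R^s$ such that
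\begin{equation*}
  \bigl\|\by^k_n-c_n(\theta_*)\,\bv^k\bigr\|\le\frac{\pi}{(2N-1)\,\mu_1}\,\|\bv^k\|,\qquad 1\le n\le N,
\end{equation*}
where $\mu_1=2-2\cos(2\pi/K)$ and $\|\bv^k\|\le\frac{2}{\sqrt3}\|\by^k_1\|$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:quasi}.
\end{proof}

For fixed $K$, each path thus deviates from a line by $O(1/N)$, relative to the distance of its first point from the origin.

\section{Discussion \& Conclusion}
The linearization theorem of \citet{fb} comes down to two facts. Along a path, a low eigenvector is a single cosine. Across the paths, it is an eigenvector of the cycle, whose eigenvalue is linked to the frequency of the cosine by the increasing function $h$. Existence, multiplicities, the eigenvalue bound and the temporal order can all be read from this description.

Like the original, the theorem concerns the ideal graph of Sec.~\ref{sec:problem}. It does not say when a kernel recovers that graph from noisy data, and part (c) makes no claim about paths of unequal length.

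\appendix
\section{Proof of Prop.~\ref{prop:quasi} from Sec.~\ref{sec:main}}
\label{app:quasi}
Each chosen eigenvector has entries $c_n(\theta)w_k$, with $0<\theta<\theta_*$ and $h(\theta)\ge\mu_1$. Put $t=n-\frac12$. Then
\begin{equation*}
  c_n(\theta)-c_n(\theta_*)=2\sin\frac{t(\theta_*+\theta)}{2}\,\sin\frac{t(\theta_*-\theta)}{2}.
\end{equation*}
For $1\le n\le N$ both angles lie in $[0,\pi/2]$, so this difference is non-negative and is largest at $n=N$. Use $c_N(\theta_*)=0$, the definition of $h$, and the fact that the cosine is $1$-Lipschitz:
\begin{equation*}
  0\le c_n(\theta)-c_n(\theta_*)\le c_N(\theta)=\frac{c_N(\theta)-c_{N+1}(\theta)}{h(\theta)}\le\frac{\theta_*}{\mu_1}.
\end{equation*}
Let $\bv^k$ list the coefficients $w_k$ of the $s$ eigenvectors. The first inequality of the proposition now holds in each coordinate, and hence in norm. So does the second, because $c_1(\theta)=\cos(\theta/2)\ge\cos(\pi/6)=\sqrt3/2$. \qed

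\end{document}
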